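# Typical Beliefs in Repeated Games: A Zero–One Law for Rational Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian players in a repeated game converge to equilibrium if actual play is absolutely continuous with respect to each player's belief. Since Nachbar's impossibility theorem, this condition has often been viewed as an equilibrium assumption in disguise. This paper shows that, once payoffs are subject to arbitrarily small private shocks, the condition is generic. Take any finite game, any number of players, any discount factor, and any set of strategies closed under continuation and splicing. Then either no priors on the set satisfy absolute continuity, or generic priors do. The second case occurs whenever the set contains an equilibrium. For priors over finite automata, the exceptions form a σ-porous set.

KEYWORDS: Bayesian learning, absolute continuity, grain of truth, genericity, repeated games.

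## 1 Introduction.

### 1.1 An informal statement of the result.

Kalai and Lehrer (1993) showed that Bayesian players in a discounted repeated game come to play an approximate equilibrium, provided that the true distribution of play is *absolutely continuous* with respect to the distribution that each player expects. The true distribution is produced by the players' responses to their beliefs, so the proviso has the look of a fixed point condition. This paper asks how many beliefs satisfy it.

For an example, let two players repeat matching pennies, with each period's payoffs disturbed by tiny private shocks. Each player is sure that the other is a finite automaton with a mixed action attached to each state, and each has a prior broad enough to learn any such automaton. By the impossibility theorem of Nachbar (2003), neither player's optimal strategy is then an automaton. Each player assigns probability zero to the truth, and there is no evident reason for either to learn anything about the other.

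Nevertheless, for all but a negligible set of such priors, absolute continuity holds. With probability one, squared forecast errors have a finite sum and play converges to equilibrium.

Theorem 1 shows that nothing here depends on the game. Call a set of strategies *rich* if it is closed under taking continuations and under prefixing finite contingent plans. For any finite game with shocks, any discount factor, and any rich set, one of two extremes obtains. Either absolute continuity fails completely for every profile of priors on the set, or it holds for a dense $G_\delta$ set of profiles. The second case occurs exactly when the set contains an *eventual equilibrium*, a weakening of equilibrium. If the set also contains the optimal response to each of its own members, then the exceptional priors are σ-porous, a form of smallness that in finite dimensions implies measure zero as well as first category. Finite automata meet all of these conditions in every game.

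The proof has two parts. The first, Theorem 2, is that learning is *robust*. A small change in a prior can alter its owner's behavior at every history, and one might expect the other players to amplify the disturbance, particularly near a mixed equilibrium. But the change has only a small effect on the *sum over all dates* of squared changes in her forecasts. With shocks, the same is true of her behavior, however patient she is. A change of this kind is nearly undetectable even with infinite data, so the others have nothing to amplify.

The second part, Theorem 3, is that failure can be *repaired*. Where a prior fails to learn, its likelihood collapses, and a new hypothesis of arbitrarily small weight can take over the posterior. I construct hypotheses that predict correctly until they have taken over, and then announce an equilibrium. These hypotheses are tailored to the situation. Robustness converts a statement about tailored priors into one about typical priors.

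The result concerns the size of a set of priors and does not certify any particular prior. The shocks cannot be dropped, and the exceptional set necessarily depends on the game; see Remarks 1 and 2.

Sections 2 and 3 set out the model, and Section 4 defines the conditions on strategy sets. Section 5 contains the theorems and their proofs, apart from three lemmas proved in the appendix. Section 6 concludes.

### 1.2 An application to inconsistent beliefs.

Nachbar (2003), extending Nachbar (1997), proves that in many games no strategy set is at once *learnable*, *diverse* (his condition CS), and *consistent*, the last meaning that the set contains approximate best responses to the players' priors. He concludes that a model that secures learning through consistency has placed something like an equilibrium assumption in the supports of beliefs. His theorem does not say whether players with diverse, and therefore inconsistent, beliefs actually fail to learn.

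Corollary 1 says that they typically succeed. What typical learning requires of a rich set is only that it not *exclude* equilibrium. Unlike consistency, this requirement can never be destroyed by making the set more diverse.

Dynamic stability plays no role either. Smooth fictitious play almost surely avoids linearly unstable equilibria, such as the unique equilibrium of Jordan's (1993) three-player game with small shocks (Benaïm and Hirsch (1999)). Theorem 1 covers such games. Indeed, by Corollary 2, any given equilibrium in the set is reached with positive probability from generic priors.

### 1.3 Related literature.

The closest positive result is Noguchi (2015), which builds on the hypothesis testing model of Foster and Young (2003). For each $\varepsilon$, Noguchi constructs one profile of priors that leads to $\varepsilon$ equilibrium in all slightly perturbed games. His result is uniform across games and Theorem 1 is not. On the other hand, Theorem 1 applies to typical priors, and it delivers absolute continuity and exact equilibrium of the perturbed game.

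Norman (2022) shows that learnability, once confined to optimal play, is compatible with consistency in a class that includes coordination games. Leike, Taylor, and Fallenstein (2016) and Wyeth, Hutter, Leike, and Taylor (2025) obtain a large consistent class from a reflective oracle, a fixed point that the players share. None of these papers concerns the size of the set of successful priors.

Earlier work on that question points the other way. Miller and Sanchirico (1997) show that two distributions over sequences, drawn at random from the set of all distributions, are almost surely mutually singular. Here, in contrast, priors are weights on a set of hypotheses, and two priors are close when the weights are close. Foster and Young (2001) show that prediction can be impossible when payoffs are perturbed once and for all, rather than afresh in each period.

Several tools below are borrowed. The shocks are those of Harsanyi (1973) and Fudenberg and Kreps (1993). The latter paper also shows that any equilibrium can be sustained by players who cling to it until the evidence against it is overwhelming. The link between absolute continuity and square summability is due to Kabanov, Liptser, and Shiryaev (1977). The entropy bound on forecast errors goes back to Solomonoff (1978) and is used in repeated games by Gossner (2011). The auxiliary fixed point in Section 5.3 is akin to an equilibrium with commitment types, as in Kreps and Wilson (1982). Kaji, Kandori, and Yamamoto (2026) find a related self-limiting feedback between smooth policies and beliefs in a one-agent regression problem.

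## 2 Repeated Games.

### 2.1 The stage game.

There are $n\ge 2$ players. Player $i$ has a finite action set $A_i$, with $|A_i|\ge2$, and a payoff function $u_i$ on $A=\prod_i A_i$. The game is repeated forever, actions are publicly observed, and the discount factor is $\delta\in[0,1)$.

Before acting in each period, player $i$ privately sees a shock $\xi_i\in\mathbb R^{A_i}$. Her payoff in that period is $u_i(a)+\xi_i(a_i)$. Shocks are independent across players, actions, and dates. The distribution of $\xi_i(a_i)$ is the same at all dates and has a finite mean and a bounded, everywhere positive density. Normal shocks and extreme value (logit) shocks qualify, however small their scale.

For $q\in\mathbb R^{A_i}$, let $W_i(q)=\mathbb E\max_{a_i}[q(a_i)+\xi_i(a_i)]$, and let $\phi_i(q)\in\Delta(A_i)$ be the distribution of the maximizer. Then $\phi_i(q)$ has full support. Writing $\|\cdot\|$ for the $\ell^1$ norm, there is a $\lambda>0$ such that

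$$W_i(q')-W_i(q)\ge\phi_i(q)\cdot(q'-q),\qquad \|\phi_i(q)-\phi_i(q')\|\le\lambda\|q-q'\|_\infty. \tag{1}$$

The first inequality holds because the action that is best for $q$ remains available at $q'$. The second holds because the maximizers differ only if some difference of two shocks lies in an interval of length at most $2\|q-q'\|_\infty$, and such differences have bounded densities.

Throughout, $K$ denotes a finite constant that depends only on the stage game, the shocks, and $\delta$. Its value may change from line to line.

### 2.2 Histories, strategies, and rules.

Let $\mathcal H$ be the set of finite histories of action profiles. Write $|h|$ for the length of $h$ and $h\cdot h'$ for concatenation. For a path $z\in A^\infty$, let $z^t$ be its first $t$ periods.

A *rule* for a set $S$ of players is a function $x:\mathcal H\to\Delta(\prod_{j\in S}A_j)$. Its *continuation* after $h$ is the rule $x_h(h')=x(h\cdot h')$. A rule for player $i$ alone is a *strategy*. Let $\Sigma_i$ be the set of these, and give $\Sigma=\prod_i\Sigma_i$ the product topology, in which it is compact. A rule for the players other than $i$ is a *prediction rule* for $i$, and a rule for all players is *full*. Rules for disjoint sets of players are combined by taking independent products.

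The *likelihood* $\ell(x,h)$ is the product, over the periods of $h$, of the probabilities that $x$ gave to the actions taken by the players in $S$. A full rule $x$ induces a measure $\mu_x$ on paths, under which $h$ has probability $\ell(x,h)$. Write $\mathbb E_x$ for the corresponding expectation.

### 2.3 Comparing measures over paths.

For two rules $x,y$ for the same players, define the random variable

$$D(x,y)=\sum_{t\ge0}\|x(z^t)-y(z^t)\|^2 .$$

On each path, $\sqrt D$ obeys the triangle inequality. For profiles of strategies, $\max_jD(\sigma_j,\sigma'_j)\le D(\sigma,\sigma')\le n\sum_jD(\sigma_j,\sigma_j')$.

Let $d_{TV}(\mu,\nu)=\sup_F|\mu(F)-\nu(F)|$, and let $\mathrm{KL}$ denote relative entropy. I use the chain rule

$$\mathrm{KL}(\mu_x\|\mu_y)=\mathbb E_x\sum_t\mathrm{KL}\big(x(z^t)\|y(z^t)\big)$$

and Pinsker's inequality $2d_{TV}^2\le \mathrm{KL}$. I also use the bound $\mathrm{KL}(\alpha\|\alpha')\le\|\alpha-\alpha'\|^2/\kappa$, valid when all probabilities in $\alpha'$ are at least $\kappa$.

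The next lemma is essentially known. A proof is in the appendix.

**Lemma 1.** *Let $x$ and $y$ be full rules, with all probabilities in $y$ at least $\kappa>0$.*

1. *If $D(x,y)\le b$ on the event $F$, then $|\mu_x(F)-\mu_y(F)|\le\sqrt{b/\kappa}$. Consequently, for any $b>0$,*
$$d_{TV}(\mu_x,\mu_y)\le\sqrt{b/\kappa}+\min\{\mu_x(D(x,y)>b),\ \mu_y(D(x,y)>b)\}.$$
2. *$\mu_y$ almost surely, $M_t=\ell(x,z^t)/\ell(y,z^t)$ has a finite limit $M$, and $M>0$ iff $D(x,y)<\infty$ and every $M_t$ is positive.*
3. *Whatever holds $\mu_x$ almost surely also holds $\mu_y$ almost surely on $\{M>0\}$. Moreover, $\mu_y\ll\mu_x$ iff $\mu_y(M>0)=1$.*

Two standard martingale facts are needed. By the *maximal inequality*, a nonnegative martingale starting at $b$ ever exceeds $m$ with probability at most $b/m$. By *Hunt's lemma*, if uniformly bounded random variables $I_t$ converge to $I$ almost surely, then so does $\mathbb E[I_t\mid z^t]$ (Blackwell and Dubins (1962, Theorem 2)).

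## 3 Beliefs, Responses, and Learning.

### 3.1 Beliefs.

A *belief* $\beta_i$ of player $i$ is a probability distribution with countable support on $\Sigma_{-i}$. (The subscript names the holder of the belief.) It may display correlation across opponents. With two players, Kuhn's theorem makes any prior, such as the Beta prior of fictitious play, equivalent to a single strategy, which can then serve as one of the hypotheses.

Let $\ell(\beta_i,h)=\sum_{\sigma_{-i}}\beta_i(\sigma_{-i})\ell(\sigma_{-i},h)$. The belief is *admissible* iff $\ell(\beta_i,h)>0$ for every $h$, so that Bayes's rule always applies. Its *reduced form* is then the unique prediction rule $p_i$ with $\ell(p_i,\cdot)=\ell(\beta_i,\cdot)$. The posterior over continuation strategies after $h$, denoted $\beta_{ih}$, is admissible and has reduced form $p_{ih}$. For a point mass on $\sigma_{-i}$, admissible or not, I take the reduced form to be $\sigma_{-i}$.

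### 3.2 Optimization.

Players optimize exactly. Given a prediction rule $p$, player $i$'s value $V$ is the unique bounded solution of

$$V(h)=W_i(q(h,\cdot)),\qquad q(h,a_i)=\sum_{a_{-i}}p(h)(a_{-i})\,[u_i(a)+\delta V(h\cdot a)]. \tag{2}$$

To the others, who do not see her shocks, her behavior is the strategy $R_i(p)(h)=\phi_i(q(h,\cdot))$. Call this her *response* to $p$. Responses commute with taking continuations.

There is a constant $B$ that bounds $|V|$ and $|u_i+\delta V|$ for all $i$ and $p$. Hence there is a $\kappa>0$, fixed from now on, such that any profile of responses gives every action profile probability at least $\kappa$ after every history.

$V$ is the uniform limit of its finite horizon truncations, so $R_i$ is continuous in the product topology. Also, if $p$ and $p'$ agree on all histories shorter than $T$, backward induction in (2) gives

$$\|R_i(p)(h)-R_i(p')(h)\|\le2\lambda B\,\delta^{T-|h|}\qquad\text{for } |h|<T. \tag{3}$$

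For $\sigma\in\Sigma$, let $R(\sigma)=(R_i(\sigma_{-i}))_i$. For a profile $\beta$ of admissible beliefs, let $R(\beta)=(R_i(p_i))_i$. A profile $\sigma$ is an *equilibrium* iff $R(\sigma)=\sigma$. By Brouwer's theorem, applied to $\alpha\mapsto(\phi_i(u_i(\cdot,\alpha_{-i})))_i$, there is always an i.i.d. equilibrium.

In the game without shocks, $R_i(p)$ is an $\varepsilon$ best response to $p$ after every history, with $\varepsilon=2\max_i\mathbb E\|\xi_i\|_\infty/(1-\delta)$. Thus, with small shocks, the players are uniform $\varepsilon$ optimizers in Nachbar's sense, and an equilibrium is a subgame perfect $\varepsilon$ equilibrium of the unperturbed game.

### 3.3 Learning.

Fix an admissible profile $\beta$, and let $\sigma=R(\beta)$. The true distribution of play is $P_\beta=\mu_\sigma$. The distribution that player $i$ expects is $Q_i=\mu_{(\sigma_i,p_i)}$. Their likelihood ratio at date $t$ is

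$$G_{i,t}=\frac{\ell(\beta_i,z^t)}{\ell(\sigma_{-i},z^t)} .$$

**Definition 1.** *The* grain *of $\beta$ along a path is $G=\min_i\inf_tG_{i,t}$. The* probability of learning *is $f(\beta)=P_\beta(G>0)$.*

If every player gives weight at least $g$ to her opponents' true strategies, the classical grain of truth, then $G\ge g$ on every path. But $G$ can be positive when the true strategies have weight zero.

**Lemma 2.** *Let $\beta$ be admissible and let $\sigma=R(\beta)$.*

1. *$P_\beta$ almost surely, $G>0$ iff $D(p_i,\sigma_{-i})<\infty$ for every $i$.*
2. *$f(\beta)=1$ iff $P_\beta\ll Q_i$ for every $i$.*
3. *If $f(\beta)=1$ then, almost surely, $d_{TV}(P_\beta(\cdot|z^t),Q_i(\cdot|z^t))\to0$ for every $i$, and every limit point of the continuation profiles $\sigma_{z^t}$ is an equilibrium.*

**Proof.** The first two claims follow from Lemma 1, with $x=(\sigma_i,p_i)$ and $y=\sigma$. Given absolute continuity, convergence in $d_{TV}$ is the main theorem of Blackwell and Dubins (1962). Every continuation history $h$ has true conditional probability at least $\kappa^{|h|}$, so this convergence implies $p_i(z^t\cdot h)-\sigma_{-i}(z^t\cdot h)\to0$ for each $h$. If $\sigma_{z^t}\to\sigma^*$ along a subsequence, the continuations of $p_i$ therefore converge to $\sigma^*_{-i}$. Continuity of $R_i$ gives $\sigma_i^*=R_i(\sigma^*_{-i})$. ■

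## 4 Richness, Closure, and Genericity.

### 4.1 Strategy sets.

Let $\hat\Sigma=\prod_i\hat\Sigma_i$ be a nonempty product subset of $\Sigma$, interpreted as the strategies that players are prepared to contemplate.

**Definition 2.** *$\hat\Sigma$ is* rich *iff the following hold for each $i$.*

1. *Every continuation of a strategy in $\hat\Sigma_i$ is in $\hat\Sigma_i$.*
2. *If, for some $T$, $\sigma_i$ is pure at every history shorter than $T$ and $\sigma_{ih}\in\hat\Sigma_i$ for every $h$ of length $T$, then $\sigma_i\in\hat\Sigma_i$.*

**Definition 3.** *$\hat\Sigma$ is* response closed *iff $R(\sigma)\in\hat\Sigma$ for every $\sigma\in\hat\Sigma$.*

Response closure should not be confused with consistency. It concerns responses to known strategies, whereas consistency concerns responses to priors.

**Definition 4.** *$\sigma$ is an* eventual equilibrium *iff $\mu_\sigma\big(D(\sigma,R(\sigma))<\infty\big)>0$.*

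Every equilibrium is an eventual equilibrium.

*Example 1.* A *finite automaton* has finitely many states, a mixed action for each state, and deterministic transitions driven by the action profile. The set of finite automata is rich. It is response closed, since the solution of (2) against automata depends only on their current states. It contains the i.i.d. equilibria. All of this holds in every game, although the set is defined without reference to payoffs. The full set $\Sigma$ has the same three properties. □

*Example 2.* Any countable set of strategies lies in a countable set that is rich, is response closed, and contains an equilibrium. Add an equilibrium, and close under the countably many operations in Definitions 2 and 3. □

*Example 3.* Automata with rational probabilities form a countable rich set. In matching pennies with identically distributed shocks, it contains the 50:50 equilibrium. Pure automata also form a rich set, but they include no eventual equilibrium, since responses stay bounded away from pure actions. □

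### 4.2 Small sets of beliefs.

For a rich set $\hat\Sigma$, let $\mathcal B$ be the set of admissible profiles $\beta$ in which each $\beta_i$ is supported in $\hat\Sigma_{-i}$. Richness implies that $\mathcal B$ is not empty. Give it the metric

$$\|\beta-\beta'\|=\max_i\sum_{\sigma_{-i}}|\beta_i(\sigma_{-i})-\beta_i'(\sigma_{-i})| .$$

If $\hat\Sigma$ is countable, convergence in this metric is simply convergence of each weight. $\mathcal B$ is a $G_\delta$ subset of a complete metric space, so the Baire category theorem applies to it.

**Definition 5.** *A set $\mathcal N\subset\mathcal B$ is* porous *iff there is a $c>0$ such that every open ball of any radius $\rho\le1$ contains an open ball of radius $c\rho$ that misses $\mathcal N$. A countable union of porous sets is* σ-porous.

A σ-porous set is meager. In Euclidean space it also has measure zero, which a meager set need not. See Zajíček (2005).

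## 5 The Zero–One Law.

### 5.1 The main result, robustness, and repair.

Fix any stage game, any shocks as in Section 2.1, and any $\delta\in[0,1)$.

**Theorem 1.** *Let $\hat\Sigma$ be rich.*

1. *If $\hat\Sigma$ contains no eventual equilibrium, then $f(\beta)=0$ for every $\beta\in\mathcal B$.*
2. *If $\hat\Sigma$ contains an eventual equilibrium, then $\{\beta\in\mathcal B:f(\beta)=1\}$ is a dense $G_\delta$.*
3. *If $\hat\Sigma$ contains an eventual equilibrium and is response closed, then $\{\beta\in\mathcal B:f(\beta)<1\}$ is σ-porous.*

In particular, if *some* beliefs on a rich set learn with *positive* probability, then *generic* beliefs on it learn with probability *one*, and so converge to equilibrium in the sense of Lemma 2.

Theorem 1 rests on two results. The first involves no strategy set at all.

**Theorem 2 (Robustness).** *For any admissible profiles $\beta,\beta'$ and any $g\in(0,1]$,*

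$$f(\beta')\ \ge\ P_\beta(G\ge g)-K\left(\frac{\|\beta-\beta'\|}{g}\right)^{1/16},$$

*where $G$ is the grain of $\beta$.*

So if priors have a grain of truth of weight $g$, then arbitrary errors that are small relative to $g$ do little harm, even though they change the true strategies and may leave them with weight zero.

**Theorem 3 (Repair).** *There is a $\theta\in(0,1)$ for which the following holds. Let $\hat\Sigma$ be rich and contain an eventual equilibrium. For any $\beta\in\mathcal B$ and any $\varepsilon,\eta\in(0,1)$, there is a $\beta'\in\mathcal B$ with $\|\beta'-\beta\|\le4\eta$ and $f(\beta')\ge1-\varepsilon$. If $\hat\Sigma$ is response closed, then $\beta'$ can be chosen so that its grain satisfies $P_{\beta'}(G\ge\theta\eta)\ge1-\varepsilon$.*

**Proof of Theorem 1, parts 2 and 3.** Since $P_\beta(G\ge g)\to f(\beta)$ as $g\to0$, Theorem 2 implies that $f$ is lower semicontinuous. Each set $\{f>1-1/k\}$ is therefore open, and it is dense by Theorem 3. Their intersection is $\{f=1\}$, which proves part 2.

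For part 3, fix $k$ and let $\varepsilon=1/(2k)$. Choose $c\in(0,1)$ with $K(c/\theta)^{1/16}\le\varepsilon$, where $K$ is the constant in Theorem 2. Given a ball of radius $\rho\le1$ about $\beta$, apply Theorem 3 with $\eta=\rho/5$. The ball of radius $c\eta$ about $\beta'$ lies in the given ball. By Theorem 2 with $g=\theta\eta$, $f\ge1-2\varepsilon$ throughout the smaller ball. Hence $\{f<1-1/k\}$ is porous for each $k$. ■

Part 1 is proved in Section 5.3, after Lemma 7.

*Remark 1.* Genericity is not an artifact of the metric alone, because without shocks the conclusion can be reversed. Take matching pennies with $\delta=0$, exact best responses, and any rich set. For each $h$, the beliefs under which neither forecast at $h$ is exactly 50:50 are open and dense. Generic beliefs therefore produce pure strategies. In each period, the loser then gave probability below 1/2 to an action that was certain to be played (compare Jordan (1993)). Absolute continuity thus fails generically. □

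*Remark 2.* One dense $G_\delta$ set of priors over automata serves any countable family of games, but no priors serve all games. Fix $\beta$. Let $x$ be the strategy profile in which $x_j$ is the forecast of $j$'s action made by some chosen opponent. This profile does not depend on payoffs. In any game in which $f(\beta)=1$, Lemmas 1 and 2 give $P_\beta\ll\mu_x$. Now take $\delta=0$ and a continuum of games whose equilibria are unique and distinct. Among those with $f(\beta)=1$, the distributions of play have distinct limiting frequencies, and so are mutually singular. Only countably many can be dominated by $\mu_x$. □

### 5.2 The proof of Theorem 2.

The first step is to pass from forecasts to behavior.

**Lemma 3.** *Let $p,p'$ be prediction rules for $i$, with responses $\sigma_i,\sigma_i'$. For each $\pi\in\{\sigma_i,\sigma_i'\}$,*

$$\mathbb E_{(\pi,p)}D(\sigma_i,\sigma_i')\le K\,\mathbb E_{(\pi,p)}D(p,p').$$

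For $\delta=0$ this is immediate from (1). A patient player, however, also cares about forecasts at distant histories that she is unlikely to reach under $\pi$ but could steer toward. The proof, in the appendix, uses an envelope argument to show that the option of steering has only a second order effect.

Given two beliefs of player $i$, with reduced forms $p,p'$ and responses $\sigma_i,\sigma_i'$, write

$$X(\beta_i,\beta_i')=D(p,p')+D(\sigma_i,\sigma_i').$$

**Lemma 4.** *Let $\beta_i$ be admissible or a point mass. Let $\beta_i'$ be admissible, with $\beta_i'\ge c\beta_i$ for some $c\in(0,1]$. Then each of*

$$\mathbb E_{(\sigma_i,p)}X(\beta_i,\beta_i'),\quad \mathbb E_{(\sigma'_i,p)}X(\beta_i,\beta_i'),\quad \mathrm{KL}(\mu_{(\sigma_i',p)}\|\mu_{(\sigma_i,p)}),\quad \mathrm{KL}(\mu_{(\sigma_i,p)}\|\mu_{(\sigma_i',p')})$$

*is at most $K\log(1/c)$.*

**Proof.** Since $\ell(p',h)\ge c\,\ell(p,h)$, for any strategy $\pi$ and any $T$,

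$$\mathbb E_{(\pi,p)}\sum_{t<T}\mathrm{KL}\big(p(z^t)\|p'(z^t)\big)=\mathbb E_{(\pi,p)}\log\frac{\ell(p,z^T)}{\ell(p',z^T)}\le\log\frac1c .$$

Pinsker's inequality gives $\mathbb E_{(\pi,p)}D(p,p')\le2\log(1/c)$, and Lemma 3 then gives the first two bounds. The last two follow from the chain rule, because the relative entropy between $\sigma_i(h)$ and $\sigma_i'(h)$, in either order, is at most $\|\sigma_i(h)-\sigma_i'(h)\|^2/\kappa$. ■

**Lemma 5.** *If $\beta_i$ and $\beta_i'$ are admissible, then*

$$\mathbb E_{(\sigma_i,p)}\min\{1,X(\beta_i,\beta_i')\}\le K\|\beta_i-\beta_i'\|^{1/2}.$$

**Proof.** Let $s=\|\beta_i-\beta_i'\|\le2$, and let $\beta_i''=\max\{\beta_i,\beta_i'\}/(1+s/2)$, which is an admissible belief. Let $Q,Q',Q''$ be the distributions of play that $i$ expects when she holds, and responds to, each of the three beliefs.

Lemma 4 applies to the pairs $(\beta_i,\beta_i'')$ and $(\beta_i',\beta_i'')$, with $\log(1/c)\le s$. It gives $\mathbb E_QX(\beta_i,\beta_i'')\le Ks$ and $\mathbb E_{Q'}X(\beta_i',\beta_i'')\le Ks$. With Pinsker's inequality, it also places $Q$ and $Q'$ within $K\sqrt s$ of $Q''$, so $d_{TV}(Q,Q')\le K\sqrt s$. The claim follows from $X(\beta_i,\beta_i')\le2X(\beta_i,\beta_i'')+2X(\beta_i',\beta_i'')$. ■

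Lemma 5 is stated under the player's subjective distribution. To transfer it to the true distribution, I apply it separately at each order of magnitude of the likelihood ratio.

**Proof of Theorem 2.** Let $s=\|\beta-\beta'\|/g$. One may assume $0<s\le1$. Write $\sigma=R(\beta)$, $\sigma'=R(\beta')$, and $P=P_\beta$. Fix $i$ and define

$$N_t=\sum_{\tilde\sigma_{-i}}|\beta_i(\tilde\sigma_{-i})-\beta_i'(\tilde\sigma_{-i})|\,\frac{\ell(\tilde\sigma_{-i},z^t)}{\ell(\sigma_{-i},z^t)} .$$

This is a nonnegative $P$ martingale with $N_0\le gs$, so $P(\sup_tN_t>g\sqrt s)\le\sqrt s$. For nonzero vectors $v$ and $w$, the distance between $v/\|v\|$ and $w/\|w\|$ is at most $2\|v-w\|/\|v\|$. Hence the two posteriors at $z^t$ are within $2N_t/G_{i,t}$ of each other.

For $m=0,1,\dots$, say that $z^t$ has *level* $m$ iff

$$2^mg\le G_{i,t}<2^{m+1}g\quad\text{and}\quad N_t\le g\sqrt s .$$

At such a history the posteriors are within $2^{1-m}\sqrt s$. Let $X_m$ be the part of the sum $X(\beta_i,\beta_i')$ contributed by histories of level $m$.

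Let $h$ be a history of level $m$ with no proper initial segment of that level. If $h'$ extends $h$ and has level $m$, then $P(h'|h)\le2Q_i(h'|h)$, since the likelihood ratios at $h$ and $h'$ differ by a factor of at most 2. By telescoping the truncated partial sums, $\min\{1,X_m\}$ can be written as $\sum_t\psi(z^t)$, where $\psi\ge0$ vanishes off level $m$. Therefore

$$\mathbb E_P[\min\{1,X_m\}\mid h]\le2\,\mathbb E_{Q_i}[\min\{1,X_m\}\mid h]\le K2^{-m/2}s^{1/4},$$

where the last step is Lemma 5, applied to the posteriors at $h$. On paths that pass through no such $h$, $X_m=0$. Averaging over $h$ and summing over $m$ gives $\mathbb E_P\min\{1,\sum_mX_m\}\le Ks^{1/4}$, and so

$$P\Big(\sum_mX_m>s^{1/8}\Big)\le Ks^{1/8}.$$

If $G\ge g$ and $\sup_tN_t\le g\sqrt s$, then every $z^t$ has a level, and $X(\beta_i,\beta_i')=\sum_mX_m$.

Let $F$ be the event that, for every $i$, $X(\beta_i,\beta_i')\le s^{1/8}$ and $D(p_i,\sigma_{-i})<\infty$. The preceding estimates and Lemma 2 give $P(F)\ge P(G\ge g)-Ks^{1/8}$. On $F$, $D(\sigma,\sigma')\le n^2s^{1/8}$, so Lemma 1 gives $P_{\beta'}(F)\ge P(F)-Ks^{1/16}$. Finally, by the triangle inequality, $D(p_i',\sigma'_{-i})<\infty$ on $F$ for every $i$. By Lemma 2, $f(\beta')\ge P_{\beta'}(F)$. ■

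### 5.3 The proof of Theorem 3.

Two more lemmas are needed. Call $\sigma^*$ an *$r$ target* iff

$$\mu_{\sigma^*}\big(D(\sigma^*,R(\sigma^*))>r\big)\le r .$$

If $\hat\Sigma$ is rich and contains an eventual equilibrium $\sigma$, then it contains an $r$ target for every $r>0$. Indeed, on $\{D(\sigma,R(\sigma))<\infty\}$ the tail of this sum tends to zero. By Hunt's lemma, almost surely on that event, the conditional probability given $z^t$ that the tail from $t$ exceeds $r$ tends to zero. So some continuation of $\sigma$ is an $r$ target.

**Lemma 6.** *For any $\varepsilon,c\in(0,1)$ there is an $r\in(0,1/2)$ with the following property. Let $\sigma^*$ be an $r$ target. Let $\gamma$ be an admissible profile with $\gamma_i(\sigma^*_{-i})\ge c$ for every $i$, and with $\gamma_i(\sigma^*_{-i})\ge1-r$ for every $i$ with at most one exception. Then the grain $G$ of $\gamma$ satisfies*

$$P_\gamma\big(G>0\text{ and }D(R(\gamma),\sigma^*)<\infty\big)\ge1-\varepsilon .$$

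*If there is no exception, then also $P_\gamma(G\ge1/2)\ge1-\varepsilon$.*

The idea is that the confident players keep to $\sigma^*$ for long enough to teach it to the remaining one. The proof is in the appendix.

For the next lemma, let $\tau=R(\gamma)$ for some admissible $\gamma$. For any strategy $\sigma_j$, let

$$M(\sigma_j)=\lim_t\frac{\ell(\sigma_j,z^t)}{\ell(\tau_j,z^t)},$$

which exists and is finite $\mu_\tau$ almost surely. Let $C=\prod_jC_j\subset\Sigma$ be countable, and let $E_j$ be the event that $M(\sigma_j)>0$ for some $\sigma_j\in C_j$.

**Lemma 7.** *The following hold $\mu_\tau$ almost surely.*

1. *If $\beta_i$ has support exactly $C_{-i}$, then $Y_i=\lim_t\ell(\beta_i,z^t)/\ell(\tau_{-i},z^t)$ is positive iff $E_j$ occurs for every $j\ne i$.*
2. *If $\gamma_i(\sigma_{-i})>0$, and $M(\sigma_j)>0$ for every $j\ne i$, then $M(R_i(\sigma_{-i}))>0$.*

**Proof.** For finite $S\subset C_{-i}$, the difference $Y_i-\sum_{\sigma_{-i}\in S}\beta_i(\sigma_{-i})\prod_{j\ne i}M(\sigma_j)$ is the limit of a nonnegative martingale with mean $1-\beta_i(S)$. By Fatou's lemma, its expectation is at most $1-\beta_i(S)$. Letting $S$ increase to $C_{-i}$ gives

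$$Y_i=\sum_{\sigma_{-i}\in C_{-i}}\beta_i(\sigma_{-i})\prod_{j\ne i}M(\sigma_j),$$

which proves the first claim.

For the second, apply Lemma 4 to the point mass on $\sigma_{-i}$ and the belief $\gamma_i$. It gives $D(R_i(\sigma_{-i}),\tau_i)<\infty$ almost surely under $\mu_{(\tau_i,\sigma_{-i})}$. By Lemma 1(3), the same holds $\mu_\tau$ almost surely on $\{\prod_{j\ne i}M(\sigma_j)>0\}$. Responses are completely mixed, so Lemma 1(2) finishes the proof. ■

**Proof of Theorem 1, part 1.** Suppose that $f(\beta)>0$. Since $f$ is lower semicontinuous, one may perturb $\beta$ so that each $\beta_i$ has support exactly $C_{-i}$, for a countable product set $C\subset\hat\Sigma$. Apply Lemma 7 with $\gamma=\beta$. With positive probability every $Y_i$ is positive, so every $E_j$ occurs.

Since $C$ is countable, there is a $\sigma\in C$ for which the event $F=\{\prod_jM(\sigma_j)>0\}$ has positive $\mu_\tau$ probability. Almost surely on $F$, each $M(R_i(\sigma_{-i}))$ is positive as well. By Lemma 1(2), both $D(\sigma,\tau)$ and $D(R(\sigma),\tau)$ are finite there, and hence so is $D(\sigma,R(\sigma))$. By Lemma 1(3), $\sigma$ is an eventual equilibrium. ■

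**Proof of Theorem 3.** It suffices to prove the theorem with $3\varepsilon$ in place of $\varepsilon$. Let

$$J=\exp\frac{2n\lambda B}{\kappa(1-\delta)},\qquad\theta=\frac1{2J}.$$

Choose a countable product set $C\subset\hat\Sigma$ such that $C_{-i}$ contains the support of $\beta_i$ for each $i$. In the response closed case, enlarge $C$ so that $R(C)\subset C$. Mixing each $\beta_i$, with weight $\eta$, with a distribution of full support on $C_{-i}$ moves $\beta$ by at most $2\eta$. So assume that $\beta_i$ has support exactly $C_{-i}$. I construct $\beta'$ within $2\eta$ of this $\beta$.

*Step 1: An auxiliary grain of truth.* For $\tau\in\Sigma$, let $\gamma_i^\tau$ put weight $1-\eta$ on $\beta_i$ and weight $\eta$ on the point $\tau_{-i}$. Because $\beta_i$ is admissible, the reduced form of $\gamma_i^\tau$ is continuous in $\tau$. So $\tau\mapsto R(\gamma^\tau)$ is a continuous map of the compact convex set $\Sigma$ into itself. By the Schauder–Tychonoff theorem it has a fixed point $\tau$. Write $\gamma=\gamma^\tau$. The profile $\tau$ need not lie in $\hat\Sigma$, and only a finite part of it will be used.

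Let $Y_{i,t}=\ell(\beta_i,z^t)/\ell(\tau_{-i},z^t)$. This is a $\mu_\tau$ martingale with mean 1 and limit $Y_i$. Let $E$ be the event that every $Y_i$ is positive.

Almost surely off $E$, *at most one* $Y_i$ is positive. For if two are, then Lemma 7(1) shows that every $E_j$ occurs, and hence that $E$ occurs. In the response closed case, almost surely off $E$, *no* $Y_i$ is positive. For if $Y_i>0$, then $E_j$ occurs for all $j\ne i$, and Lemma 7(2) together with $R(C)\subset C$ shows that $E_i$ occurs too.

*Step 2: On $E$, the original beliefs need no help.* Call a history $h$ *settled* iff the posterior profile $\beta_h$, with its own grain, satisfies $P_{\beta_h}(G\ge1/2)\ge1-\varepsilon$. I claim that, $\mu_\tau$ almost surely on $E$, $z^T$ is settled for all large $T$.

Let $\sigma=R(\beta)$, and let $G_{i,t}$ and $G$ refer to $\beta$. Let $I_T$ be the indicator of the event that $G_{i,t}\ge G_{i,T}/2$ for all $i$ and all $t\ge T$. Then $z^T$ is settled iff $\mathbb E_\sigma[I_T|z^T]\ge1-\varepsilon$. Almost surely on $\{G>0\}$, the $G_{i,t}$ have positive finite limits, so $I_T\to1$. Hunt's lemma, applied to $I_T1_{\{G>0\}}$, shows that

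$$P_\beta\text{ almost surely, if }G>0\text{ then }z^T\text{ is settled for all large }T. \tag{4}$$

Since $\gamma_i\ge(1-\eta)\beta_i$, Lemma 4 gives $D(\sigma_i,\tau_i)<\infty$ almost surely under $\mu_{(\tau_i,p_i)}$. The likelihood ratio of this measure to $\mu_\tau$ tends to $Y_i$. So by Lemma 1, $\mu_\tau$ almost surely on $E$, $0<M(\sigma_i)<\infty$ for every $i$.

This has two consequences on $E$. First, $G_{i,t}\to Y_i/\prod_{j\ne i}M(\sigma_j)>0$, so $G>0$. Second, the likelihood ratio of $P_\beta$ to $\mu_\tau$ has a positive limit, so (4) also holds $\mu_\tau$ almost surely. The claim follows.

*Step 3: Choice of a date.* Let $m=nJ/\varepsilon$ and $c=\eta/(1+m)$. Take $r$ from Lemma 6, and take an $r$ target $\sigma^*\in\hat\Sigma$. Define

$$w_i(z^T)=\frac{\eta}{\eta+(1-\eta)Y_{i,T}} .$$

Call a history *good* iff either it is settled, or else $w_i\ge c$ for all $i$ and $w_i\ge1-r$ with at most one exception. In the response closed case, allow no exception.

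By the maximal inequality, with $\mu_\tau$ probability at least $1-\varepsilon/J$, $Y_{i,t}\le m$ for all $i$ and $t$, and then $w_i\ge c$ at all dates. Also, $w_i\to1$ whenever $Y_i=0$. By Steps 1 and 2, almost every such path is good at all large dates. Fix $T$ so that

$$\mu_\tau(z^T\text{ is not good})\le2\varepsilon/J. \tag{5}$$

*Step 4: The new beliefs.* Let $\nu_i$ be the distribution of the profile of opposing strategies assembled from the following independent draws.

- For each $j\ne i$ and each $h$ shorter than $T$, draw the pure action of $j$ at $h$ from $\tau_j(h)$.
- For each $h$ of length $T$, draw the continuation profile after $h$ from $\beta_{ih}$ if $h$ is settled. Otherwise let it be $\sigma^*_{-i}$.

There are finitely many draws, so $\nu_i$ has countable support. By richness, that support lies in $\hat\Sigma_{-i}$. Let

$$\beta_i'=(1-\eta)\beta_i+\eta\nu_i .$$

Then $\beta'\in\mathcal B$ and $\|\beta'-\beta\|\le2\eta$.

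By construction, $\ell(\nu_i,h)=\ell(\tau_{-i},h)$ for $|h|\le T$. Consider $h$ of length $T$. If $h$ is settled, then $\beta'_h=\beta_h$. If not, then $\beta'_{ih}(\sigma^*_{-i})\ge w_i(h)$. So if $h$ is good, the definition of a settled history, or else Lemma 6, shows that the grain of $\beta_h'$ is positive with $P_{\beta_h'}$ probability at least $1-\varepsilon$. In the response closed case, it is at least $1/2$ with that probability.

*Step 5: Play before date $T$.* Let $\sigma'=R(\beta')$. Because players look ahead, $\sigma'$ need not equal $\tau$ before $T$. But the reduced forms of $\beta_i'$ and $\gamma_i$ agree on histories shorter than $T$. By (3), for every $j$ and every $h$ with $|h|\le T$,

$$\frac{\ell(\sigma_j',h)}{\ell(\tau_j,h)}\le\prod_{t<T}\Big(1+\frac{2\lambda B\delta^{T-t}}{\kappa}\Big)\le J^{1/n}.$$

With (5), this gives $P_{\beta'}(z^T\text{ is not good})\le2\varepsilon$. It also gives, for $t\le T$,

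$$\frac{\ell(\beta_i',z^t)}{\ell(\sigma'_{-i},z^t)}\ge\frac{\eta\,\ell(\tau_{-i},z^t)}{\ell(\sigma'_{-i},z^t)}\ge\frac\eta J .$$

After $T$, this ratio equals its value at $T$ times the corresponding ratio for the posterior. Hence the grain of $\beta'$ is at least $\eta/J$ times the grain of $\beta'_{z^T}$ along the continuation path. By Step 4, with probability at least $1-3\varepsilon$ it is positive and, in the response closed case, at least $\eta/(2J)=\theta\eta$. ■

### 5.4 Two consequences.

A two-player stage game satisfies Nachbar's condition MM iff each player's pure action maxmin payoff lies strictly below her minmax payoff. Matching pennies and the battle of the sexes are examples. A strategy set is *learnable* iff, whenever a profile from the set is played, each player's one period forecast errors almost surely fall below any given tolerance on a set of dates of density one.

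**Corollary 1.** *Let $n=2$, let the stage game satisfy MM, fix any $\delta$, and let $\hat\Sigma$ be the set of finite automata. If $\max_i\mathbb E\|\xi_i\|_\infty$ is small enough, then for all $\beta\in\mathcal B$ outside a σ-porous set, $\hat\Sigma$ is learnable, neither player's strategy lies in $\hat\Sigma_i$, and yet $f(\beta)=1$.*

**Proof.** The beliefs that give weight zero to one specified strategy form a porous set. So by Theorem 1, outside a σ-porous set, $f(\beta)=1$ and every automaton with rational probabilities has positive weight.

For any automaton $\sigma_j$ and any $\zeta\in(0,1)$, some rational automaton plays each action, at each history, with at least $1-\zeta$ times its probability under $\sigma_j$. Hence, whenever $\sigma_j$ is played,

$$\liminf_t\,[\ell(\beta_i,z^t)/\ell(\sigma_j,z^t)]^{1/t}\ge1\quad\text{almost surely}.$$

By Lehrer and Smorodinsky (1996), this condition implies accurate forecasts on a set of dates of density one. So $\hat\Sigma$ is learnable.

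Automata satisfy Nachbar's condition CS. By Nachbar (2003, Example 1 and Theorems 1–3), under MM there is an $\varepsilon>0$ such that, in the unperturbed game, no automaton is a uniform $\varepsilon$ best response to any belief that makes $\hat\Sigma$ learnable. By Section 3.2, with small shocks each player's response is a uniform $\varepsilon$ best response. It is therefore not an automaton. ■

**Corollary 2.** *Let $\hat\Sigma$ be rich and let $\sigma^*\in\hat\Sigma$ be any equilibrium. For all $\beta$ in an open dense subset of $\mathcal B$, there is a history $h$, reached with positive probability, after which $D(R(\beta)_h,\sigma^*)<\infty$ with conditional probability at least $1/2$.*

**Proof.** Take $r$ from Lemma 6 with $\varepsilon=c=1/2$. Let $U$ be the set of $\beta$ for which, at some $h$, $\beta_{ih}(\sigma^*_{-i})>1-r$ for every $i$. This set is open. It has the stated property by Lemma 6, since every history has positive probability.

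For density, fix $\beta$ and $\eta\in(0,1)$. The average of $\ell(\beta_i,h)$ over histories of length $T$ is $|A_{-i}|^{-T}\le2^{-T}$. So some such $h$ has $\ell(\beta_i,h)\le n2^{-T}$ for all $i$. Mix each $\beta_i$, with weight $\eta$, with the hypothesis that the opponents take their actions in $h$ for $T$ periods and then follow $\sigma^*$. For large $T$, the resulting profile is in $U$. ■

## 6 Conclusion

Nachbar showed that players who can learn a diverse class of strategies are driven to play outside it. Theorem 1 shows that, with arbitrarily small payoff shocks, this typically does not prevent them from learning. Their strategies need only approach the class along the path actually played. That property survives small errors in the priors, and it can be brought about by small changes in them, so long as the class is rich and does not rule out equilibrium.

Two questions remain. The date $T$ in the proof of Theorem 3 depends on the priors in an uncontrolled way, so the theorem gives no bound on how long learning takes. And σ-porosity is not a statement about probability. I do not know whether some natural procedure, by which players independently draw their priors at random, yields absolute continuity almost surely.

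## Appendix

**Proof of Lemma 1.** For part 1, let $\tilde x(h)=x(h)$ if the sum of $\|x-y\|^2$ over the initial segments of $h$, including $h$ itself, is at most $b$. Otherwise let $\tilde x(h)=y(h)$. Then $D(\tilde x,y)\le b$ on every path. So $\mathrm{KL}(\mu_{\tilde x}\|\mu_y)\le b/\kappa$, and $d_{TV}(\mu_{\tilde x},\mu_y)\le\sqrt{b/\kappa}$.

The set $\{D(x,y)\le b\}$ is closed, and every cylinder that meets it has the same probability under $\mu_x$ and $\mu_{\tilde x}$. The two measures therefore agree on its measurable subsets, which gives the first claim. The bound on $d_{TV}$ follows by splitting any event according to whether $D(x,y)\le b$.

For part 2, $M_t$ is a nonnegative $\mu_y$ martingale, so it converges. Write $M_{t+1}=M_t(1+\zeta_t)$, where $1+\zeta_t$ is the ratio of the probabilities that $x(z^t)$ and $y(z^t)$ give to the next action profile. The $\zeta_t$ are bounded martingale differences, with conditional variance at most $\|x(z^t)-y(z^t)\|^2/\kappa$. So almost surely on $\{D(x,y)<\infty\}$, both $\sum\zeta_t$ and $\sum\zeta_t^2$ converge. Then $M>0$ unless some factor is zero.

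Conversely, by the Cauchy–Schwarz inequality,

$$\alpha_t:=\mathbb E_y\big[\sqrt{1+\zeta_t}\ \big|\ z^t\big]=\sum_a\sqrt{x(z^t)(a)\,y(z^t)(a)}\le1-\tfrac18\|x(z^t)-y(z^t)\|^2 .$$

The process $\sqrt{M_t}/\prod_{s<t}\alpha_s$ is a nonnegative martingale, and so is almost surely bounded. If $D(x,y)=\infty$, its denominator tends to zero, and hence $M=0$.

Part 3 follows from the standard fact that $M$ is the density of the absolutely continuous part of $\mu_x$ with respect to $\mu_y$. ■

**Proof of Lemma 3.** Let $V,q$ and $V',q'$ solve (2) for $p$ and $p'$. Define

$$d(h)=\|p(h)-p'(h)\|,\qquad v(h)=|V(h)-V'(h)|,\qquad e(h)=\|q(h,\cdot)-q'(h,\cdot)\|_\infty\le2B .$$

For a nonnegative function $w$ on histories, define

$$(\Gamma w)(h)=\sum_a\pi(h)(a_i)\,p(h)(a_{-i})\,w(h\cdot a),\qquad (Sw)(h)=\max_{a_i}\sum_{a_{-i}}p(h)(a_{-i})\,w(h\cdot a),$$

and let $\|w\|_*=(\mathbb E_{(\pi,p)}\sum_tw(z^t)^2)^{1/2}$. Since $\pi$ gives each action probability at least $\kappa$, $Sw\le\Gamma w/\kappa$. By Jensen's inequality, $\|\Gamma w\|_*\le\|w\|_*$. In view of (1), it suffices to prove that $\|e\|_*\le K\|d\|_*$.

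From (2),

$$|q(h,a_i)-q'(h,a_i)|\le Bd(h)+\delta\sum_{a_{-i}}p(h)(a_{-i})\,v(h\cdot a), \tag{6}$$

and therefore

$$e\le Bd+\delta Sv\le Bd+\Gamma v/\kappa. \tag{7}$$

By (1), $V'(h)-V(h)$ lies between $\sigma_i(h)\cdot(q'-q)$ and $\sigma_i'(h)\cdot(q'-q)$, where $q$ and $q'$ are evaluated at $h$. Hence $v\le e$. Moreover, both $\sigma_i(h)$ and $\sigma_i'(h)$ are within $\lambda e(h)$ of $\pi(h)$. Averaging (6) under $\pi(h)$ therefore gives

$$v\le Bd+\delta\Gamma v+\lambda e^2. \tag{8}$$

It remains to control the quadratic term. Let $\omega=\kappa(1-\delta)/(2\lambda)$, and choose $m\ge1$ with $2B\delta^m\le\omega/2$. The operator $S$ is monotone and sublinear, and it preserves constants. Iterating $e\le Bd+\delta Se$ gives

$$e\le\bar d+\omega/2,\qquad\text{where }\ \bar d=B\sum_{k<m}\kappa^{-k}\Gamma^kd .$$

Note that $\|\bar d\|_*\le K\|d\|_*$. At each history, either $e\le\omega$ or $e\le2\bar d$. So $e^2\le\omega e+4B\bar d$. Substituting this and (7) into (8) yields

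$$v\le w+\bar\delta\,\Gamma v,\qquad\text{where }\ w=B(1+\lambda\omega)d+4\lambda B\bar d\ \text{ and }\ \bar\delta=\frac{1+\delta}2<1 .$$

Since $v$ is bounded, iteration gives $v\le\sum_{k\ge0}\bar\delta^k\Gamma^kw$. Hence $\|v\|_*\le\|w\|_*/(1-\bar\delta)\le K\|d\|_*$. By (7), $\|e\|_*\le K\|d\|_*$. ■

**Proof of Lemma 6.** Fix $c$, and consider any sequence of instances $(r,\sigma^*,\gamma)$ satisfying the hypotheses, with $r\to0$. It suffices to show that the probabilities in question tend to one.

Let $j$ be the exceptional player, or any player if there is none. Write $\rho=R(\sigma^*)$ and $\sigma=R(\gamma)$, let $p_i$ be the reduced form of $\gamma_i$, and let

$$X_i=D(\sigma^*_{-i},p_i)+D(\rho_i,\sigma_i).$$

For full rules, write $x\approx y$ iff $d_{TV}(\mu_x,\mu_y)\to0$. By Lemma 1(1), if $y$ is a profile of responses, and $D(x,y)\to0$ in probability under either $\mu_x$ or $\mu_y$, then $x\approx y$.

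Since $\sigma^*$ is an $r$ target, $\sigma^*\approx\rho$. Since $D(\sigma^*_{-i},\rho_{-i})\le D(\sigma^*,\rho)$, it follows that $(\rho_i,\sigma^*_{-i})\approx\rho$ for every $i$. For $i\ne j$, Lemma 4 gives

$$\mathbb E_{(\rho_i,\sigma^*_{-i})}X_i\le K\log\frac1{1-r}\to0 .$$

Consequently,

$$\bar X=D(\sigma^*,\rho)+\sum_{i\ne j}X_i$$

tends to zero in probability under each of these measures, and in particular under $\mu=\mu_{(\rho_j,\sigma^*_{-j})}$.

Let $\mu'=\mu_{(\sigma_j,\sigma^*_{-j})}$. Lemma 4, applied to player $j$, shows that $X_j$ is finite $\mu'$ almost surely and that $\mathrm{KL}(\mu'\|\mu)\le K\log(1/c)$. For any event $F$, coarsening to the partition $\{F,F^c\}$ gives

$$\mu'(F)\log\frac1{\mu(F)}\le\mathrm{KL}(\mu'\|\mu)+\log2 .$$

So $\bar X\to0$ in $\mu'$ probability as well. Since $D(\sigma^*_{-j},\sigma_{-j})\le K\bar X$, it follows that $(\sigma_j,\sigma^*_{-j})\approx\sigma$. That is, $d_{TV}(\mu',P_\gamma)\to0$.

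Thus $\bar X+X_j$ is finite with $P_\gamma$ probability tending to one. On that event, $D(\sigma,\sigma^*)$ and every $D(p_i,\sigma_{-i})$ are finite. The first claim now follows from Lemma 2.

If there is no exception, Lemma 4 also gives $X_j\to0$ in $\mu'$ probability, and hence in $P_\gamma$ probability. Then $D(p_i,\sigma_{-i})\to0$ in $P_\gamma$ probability for every $i$, so $d_{TV}(Q_i,P_\gamma)\to0$, where $Q_i=\mu_{(\sigma_i,p_i)}$. The event that $G_{i,t}<1/2$ for some $t$ is a disjoint union of cylinders, each with $Q_i$ probability less than half its $P_\gamma$ probability. Its $P_\gamma$ probability is therefore at most $2d_{TV}(Q_i,P_\gamma)$, which tends to zero. ■
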